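# What Free Observations Are Worth: Tight Regret for Contextual Bandits under Arbitrary Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the minimax regret of adversarial contextual bandits with paid observations and a budget of free ones. The result holds for every horizon, number of actions, number of policies, budget, and array of time- and action-dependent prices. It settles the heterogeneous-cost problem left open by Gong and Zhang (2026) and closes the logarithmic gap in their bounds. When prices are revealed online, we find the optimal additional factor, which can be as large as $\sqrt{\log T}$. For long horizons, we also determine the regret of each finite policy class up to universal constants.

## 1. Introduction

A learner that pays for feedback must weigh the accuracy of its estimates against their price. Gong and Zhang (2026) study this trade-off for $K$ actions, $N$ policies and $T$ rounds against a non-oblivious adversary. For prices $c_t(a)$, their upper bound has order

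$$\sqrt{T\ln N}+(\ln N)^{1/3}\Big(\sum_t\sqrt{\textstyle\sum_a c_t(a)}\Big)^{2/3}.\tag{1}$$

For a uniform price $c$ and $B$ free observations, they find a transition from $(cK\ln N)^{1/3}T^{2/3}$ to $T\sqrt{K\ln N/B}$.

Their lower bounds and budget results require a uniform price, and they pose general prices as an open problem. Even for a uniform price, their lower-bound proofs give $\ln N/\ln K$ in place of $\ln N$, and concern one specially constructed class.

**Contributions.**

1. **Minimax regret for all prices and budgets.** The regret over $N$ policies has the order of the root of one scalar equation (Theorems 2.1 and 2.2). No relation among the parameters is assumed.
2. **Unknown future prices.** We determine the optimal loss from learning the prices online, again for all parameters (Theorems 3.1 and 3.2).
3. **Every finite policy class.** For long horizons, a priced Gaussian width gives the regret of each class (Theorem 4.1). It can be polynomially smaller than (1).

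### 1.1. Related work

**Paid observations.** The model and the square-root sampling rule are due to Seldin et al. (2014). Tsuchiya and Ito (2024) and Baudry et al. (2025) give best-of-both-worlds guarantees without a free budget. Cheng et al. (2023) found a budget phase transition under switching costs. Our Algorithm 1 is a price-dependent version of the label-efficient forecaster of Cesa-Bianchi et al. (2005).

**Adaptive adversaries.** Chase et al. (2025) prove the tight lower bound $\sqrt{TK\log(N/K)}$ for bandits with expert advice and a fixed comparator. Their adversary refreshes advice when it is queried. Bacchiocchi et al. (2026) show that adaptivity forces a $\log K$ term in high-probability bandit regret, by withdrawing a bonus from frequently played arms. Our adversary also reacts to queries. Its distinguishing property is that the feedback consists exactly of fair coins.

**Knapsacks.** Theorem 3.1 uses instances that agree until an unknown stopping time, as in the lower bounds of Immorlica et al. (2019).

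**Widths and designs.** Gaussian-width designs appear in pure exploration (Katz-Samuels et al., 2020; Maiti et al., 2026). Section 4 combines them with sequential complexities and relaxations (Rakhlin et al., 2012, 2015). Its upper bound mollifies a Bellman inequality, following Krylov (2000).

## 2. Paid Observations with a Free Budget

### 2.1. Adversarial Setting

Let $|\mathcal A|=K\ge2$, and let $\Pi$ contain at most $N$ maps $\mathcal X\to\mathcal A$, where $N\ge2$. Put

$$k=\min\{K,N\},\qquad L=\log_2N,\qquad \rho_0=\min\{T,\sqrt{TL}\}.$$

The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**Assumption 2.1 (Non-oblivious adversary).** The context $x_t$ and losses $\ell_t\in[0,1]^{\mathcal A}$ may depend on the interaction before round $t$.

**Assumption 2.2 (Prices and budget).** Prices $c_t(a)\ge0$ and a real budget $B\ge0$ are fixed in advance. Having seen $x_t$ and $c_t$, the learner chooses an action $a_t$ and sets $F_t\subseteq O_t\subseteq\mathcal A$. It then sees the losses in $O_t$ and pays for those outside $F_t$. Every run must satisfy $\sum_t|F_t|\le B$.

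As in Gong and Zhang, the comparator is chosen in hindsight:

$$\mathfrak R=\mathbb E\Big[\sum_t\ell_t(a_t)-\min_{\pi\in\Pi}\sum_t\ell_t(\pi(x_t))+\sum_t\sum_{a\in O_t\setminus F_t}c_t(a)\Big].$$

In this section the learner knows the price array. Write $\mathfrak R^*$ for the minimax regret.

Let $\operatorname{top}_k(u)$ be the sum of the $k$ largest entries of $u$. For $\theta>0$, with $1/0=\infty$, define

$$u_t^\theta(a)=\min\Big\{\frac{c_t(a)}\theta,\frac1B\Big\},\qquad \varepsilon_t(\theta,B)=\min\Big\{1,\ \frac L\theta+\sqrt{L\operatorname{top}_k(u_t^\theta)}\Big\}.$$

The weight $u_t^\theta(a)$ is the smaller of two shares: that of a cash allowance $\theta$, and that of the free budget. Each $\varepsilon_t$ is continuous and nonincreasing in $\theta$, and equals $1$ for $\theta\le L$. Hence there is a unique $\rho=\rho(c,B)$ with

$$\boxed{\ \rho=\sum_{t=1}^T\varepsilon_t(\rho,B).\ }\tag{2}$$

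Zero prices give $\rho=\rho_0$. Consequently, for all prices,

$$\rho_0\le\rho\le\rho_0+\sum_t\min\Big\{1,\sqrt{L\operatorname{top}_k(u_t^\rho)}\Big\}.\tag{3}$$

### 2.2. Algorithm Design

Call an action *dear* in round $t$ if $Bc_t(a)>\theta$. The budget is reserved for dear actions.

**Algorithm 1** (input $\theta,B$). Set $\eta=L/(8\theta)$. In round $t$:

1. Draw $\pi$ from $q_t(\pi)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(\pi))$ and play $\pi(x_t)$.
2. Let $D_t=\{\pi(x_t):\pi\in\Pi\}$, and let $n_t$ count its dear actions. The round is *active* if $\varepsilon_t(\theta,B)<1$ and the remaining budget is at least $n_t$.
3. In an active round, draw $\xi_t\sim\mathrm{Bernoulli}(p_t)$ with $p_t=\eta/\varepsilon_t(\theta,B)\le1/8$. If $\xi_t=1$, observe all of $D_t$, using the budget for dear actions and paying for the rest.
4. Set $\hat\ell_t(\pi)=\xi_t\ell_t(\pi(x_t))/p_t$ in active rounds, and $\hat\ell_t=0$ otherwise.

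### 2.3. Regret Upper Bound

**Theorem 2.1.** If $\sum_t\varepsilon_t(\theta,B)\le\theta$, Algorithm 1 has $\mathfrak R\le27\theta$. In particular, $\mathfrak R^*\le27\rho(c,B)$ for every class of at most $N$ policies.

Equation (2) shows that $\rho(c,0)$ is at most a constant times (1). It can be far smaller, because each round contributes at most one and only $k$ prices count.

### 2.4. Regret Lower Bound

A *null run* uses fixed contexts and independent uniform $\{0,1\}$ losses. Let $p_t(a)$ be the probability that $a\in O_t$ in such a run.

The loss part of the regret has nonnegative expectation in a null run. A learner with worst-case regret at most $\theta$ therefore pays at most $\theta$ in expectation. Its free observations have total $u^\theta$-weight at most one. Thus every null run of this learner satisfies

$$\sum_{t,a}u_t^\theta(a)p_t(a)\le2.\tag{4}$$

A *cell* is a pair $(t,a)$. A *group* is a set of cells with at most one in each round. A *plan* divides time into fixed consecutive blocks. Each block contains $KT$ disjoint groups, possibly empty, and each group $g$ carries an independent fair sign $\sigma_g$. The contexts and groups of a block may depend on the signs of earlier blocks.

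Given these contexts, let $\alpha_g$ be the probability that the null run observes no cell of $g$. Let $n_g(\pi)$ count the cells $(t,a)\in g$ with $\pi(x_t)=a$.

**Lemma 2.1.** Suppose prices are fixed or are functions of the context. For every learner and every plan, some adversary forces

$$\mathfrak R\ge\frac12\,\mathbb E\max_{\pi\in\Pi}\sum_g\alpha_gn_g(\pi)\sigma_g.$$

Let $\Pi_N$ be the class of coordinate maps on $\mathcal X=\mathcal A^N$. A context for this class specifies an arbitrary action for each policy.

**Lemma 2.2.** Let $I\subseteq[T]$, let $u_t\in[0,\infty)^{\mathcal A}$ for $t\in I$, and put $e_t=\min\{1,\sqrt{L\operatorname{top}_k(u_t)}\}$. There are contexts $(x_t)_{t\in I}$ for $\Pi_N$, independent of the learner and the prices, with the following property. If some null run extending them satisfies $\sum_{t\in I}\sum_au_t(a)p_t(a)\le2$, then the learner's worst-case regret is $\gtrsim\rho_0+\sum_{t\in I}e_t$.

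**Theorem 2.2.** For all $T,K,N,c,B$, the class $\Pi_N$ has $\mathfrak R^*\asymp\rho(c,B)$.

For a uniform price, solving (2) gives

$$\mathfrak R^*\asymp\min\Big\{T,\ \sqrt{TL}+\min\big\{(ckL)^{1/3}T^{2/3},\ T\sqrt{kL/B}\big\}\Big\}.$$

Unequal prices create further phases. Take $c_t(a)=a^{-\beta}$ on $\mathcal A=[K]$, with $\beta>1$. Suppose $k^{-\beta}\le\rho/B\le1$ and $2\rho_0\le\rho<T$. Then $\operatorname{top}_k(u_t^\rho)=\Theta_\beta(\rho^{-1}(\rho/B)^{1-1/\beta})$, so

$$\mathfrak R^*=\Theta_\beta\Big((T^2L)^{\frac\beta{2\beta+1}}B^{-\frac{\beta-1}{2\beta+1}}\Big).$$

Every budget exponent strictly between $0$ and $1/2$ therefore occurs.

## 3. Prices Revealed Online

### 3.1. Lower Bound

Now the learner first sees $c_t$ in round $t$, so it must ration its budget without knowing future prices. Define

$$\kappa=\min\Big\{\frac BL,\ \log_2^+\frac TL,\ \log_2^+\frac{kT}B\Big\},$$

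where $\log_2^+=\max\{0,\log_2\}$ and $\kappa=0$ when $B=0$.

**Theorem 3.1.** For all $T,K,N,B$ and every such learner for $\Pi_N$, some price array and adversary force $\mathfrak R\gtrsim\sqrt{1+\kappa}\,\rho(c,B)$.

### 3.2. Algorithm Design and Upper Bound

Put $\Lambda=1+\sqrt{\min\{T/L,kT/B\}}$, $m=1+\lceil\log_2\Lambda\rceil$ and $s=\sqrt{1+B/L}$.

**Algorithm 2.** Work in epochs $j=0,1,\dots$, with $\theta_j=2^j\rho_0$.

1. Begin the next epoch with the first round that would push the current epoch's sum of $\varepsilon_t(\theta_j,B)$ above $\theta_j$.
2. In epoch $j$, run a fresh copy of Algorithm 1. Its input is $(\sqrt m\,\theta_j,B/m)$ if $\sqrt m\le s$, and $(s\theta_j,0)$ otherwise.

**Theorem 3.2.** For every class of at most $N$ policies and every price array, Algorithm 2 respects the budget and has $\mathfrak R\lesssim\sqrt{1+\kappa}\,\rho(c,B)$.

With $B=0$, advance knowledge of prices is worth only a constant factor. With fixed $N$ and $B=T^{2/3}$, it can be worth a factor of order $\sqrt{\log T}$.

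## 4. Individual Policy Classes

### 4.1. Priced Gaussian Width

Fix a finite $\mathcal X$ and any class $\Pi$ with at least two distinct policies. In this section prices are $c_t(a)=c(x_t,a)$ for a known positive function $c$. For $y\in\mathbb R^{\mathcal A}$, write $y[x]=(y(\pi(x)))_{\pi\in\Pi}$.

A *noise rule* $\nu$ of length $n$ assigns an integrable law on $\mathbb R^{\mathcal A}$ to each history $x_{1:s}$ with $1\le s\le n$. For $G\in\mathbb R^\Pi$, define

$$V_n(x_{1:n},G)=\max_\pi G_\pi,\qquad V_{s-1}(x_{1:s-1},G)=\max_{x_s}\mathbb E_{Y\sim\nu(x_{1:s})}V_s(x_{1:s},G+Y[x_s]).\tag{5}$$

Its width $\mathcal W(\nu)=V_0(0)$ is the largest value of $\mathbb E\max_\pi\sum_sY_s(\pi(x_s))$ under adaptive choice of contexts.

Given positive weights $u(x,a)$, a *design* consists of numbers $m_s(a)=m(x_{1:s},a)>0$ with $\sum_{s\le n}\sum_au(x_s,a)m_s(a)\le1$ along every sequence. Let $\nu_m$ have independent coordinates $\mathcal N(0,1/m_s(a))$. Define

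$$w_n(u)=\frac1n\inf_{\text{designs }m}\mathcal W(\nu_m),\qquad w(u)=\sup_nw_n(u).$$

These functions are nondecreasing in $u$ and homogeneous of degree $1/2$. The constant design and the sub-Gaussian maximal inequality give $w(\mathbf1)^2\le2K\ln|\Pi|$. A context where two policies disagree gives $w(\mathbf1)>0$. Hence there is a unique positive solution of

$$\rho_\Pi=T\,w\big(\min\{c/\rho_\Pi,\,1/B\}\big).$$

### 4.2. Regret Bounds

**Theorem 4.1.** Fix $\Pi$ and $c$, and let $B=B_T=o(T)$. For all sufficiently large $T$,

$$\rho_\Pi/20\le\mathfrak R^*\le3\rho_\Pi.$$

The upper bound is attained by a learner whose observation sets depend only on the contexts and its own coins.

For a uniform price, put $\Gamma=w(\mathbf1)^2$. Then

$$\rho_\Pi=\min\big\{(c\Gamma)^{1/3}T^{2/3},\ T\sqrt{\Gamma/B}\big\}.$$

Each class thus has its own transition, at $B\asymp c^{-2/3}\Gamma^{1/3}T^{2/3}$.

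For example, let $\mathcal X=\mathcal A=[K]$, and let $\Pi$ consist of all constant maps and all maps into $\{1,2\}$. Use the design $1/(4n)$ on actions $1,2$ and $1/(2nK)$ elsewhere. The maximal inequality on each subfamily gives $\Gamma\lesssim K\log K$, whereas $K\ln|\Pi|\asymp K^2$.

## 5. Conclusion

Equation (2) gives the worst-case regret for arbitrary prices and budgets, and $\sqrt{1+\kappa}$ is the optimal factor for unknown future prices. Our lower bounds use the non-oblivious adversary and hindsight comparator of Gong and Zhang's model. We do not claim them for oblivious losses. Theorem 4.1 has a class-dependent threshold on $T$, and we make no efficiency claim for its learner.

## A. Proofs for Section 2

### A.1. Proof of Theorem 2.1

Write $U_t=\operatorname{top}_k(u_t^\theta)$. Sums below run over active rounds. In these rounds $U_t\le\varepsilon_t^2/L$, so on every run

$$\sum_tp_tU_t\le\frac\eta L\sum_t\varepsilon_t\le\frac18.\tag{6}$$

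Actions that are not dear cost $\theta u_t^\theta(a)$. The expected payment is therefore at most $\theta/8$.

**Active rounds.** The exponential-weights inequality for nonnegative losses gives

$$\sum_t\langle q_t,\hat\ell_t\rangle-\min_\pi\sum_t\hat\ell_t(\pi)\le\frac{\ln N}\eta+\frac\eta2\sum_t\frac{\xi_t}{p_t^2}.$$

The right side has expectation at most $8.5\theta$. The first sum has the same expectation as $\sum_t\ell_t(a_t)$.

Let $Z_t(\pi)=\hat\ell_t(\pi)-\ell_t(\pi(x_t))$. It has conditional mean zero and variance at most $1/p_t$, and $\eta Z_t(\pi)\le1$. Since $e^x\le1+x+x^2$ for $x\le1$, the conditional mean of $e^{\eta Z_t(\pi)}$ is at most $e^{\eta\varepsilon_t}$. Iterating, summing over policies and applying Jensen's inequality gives

$$\mathbb E\max_\pi\sum_tZ_t(\pi)\le\frac{\ln N}\eta+\theta\le9\theta.$$

Active rounds thus contribute at most $17.5\theta$ against the hindsight comparator.

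**Inactive rounds.** At most $\theta$ rounds have $\varepsilon_t=1$. Every other inactive round results from a budget shortage, which requires $B>0$ and $n_t\ge1$.

Whenever $\varepsilon_t<1$, we have $\varepsilon_t\ge\sqrt{Ln_t/B}$, and hence $n_t\le\bar n:=\min\{k,B/L\}$. The same inequality shows that there are at most $\theta\sqrt B$ shortage rounds.

Put $J=B/\bar n=\max\{B/k,L\}$ and $X=\sum_t\xi_tn_t/\bar n$. The summands lie in $[0,1]$. By (6), their conditional means total at most $J/8$. Therefore $\mathbb Ee^{2X}\le e^{(e^2-1)J/8}\le e^J$.

A shortage implies $X>J-1$, which has probability at most $e^{2-J}$. Also $B\le kJ\le e^Le^J\le e^{2J}$. Shortages therefore contribute at most $e^2\theta$.

The total is at most $(1/8+17.5+1+e^2)\theta\le27\theta$. ∎

### A.2. Proof of Lemma 2.1

Write the loss of cell $i$ as $(1-y_i)/2$. The adversary draws independent fair signs $\sigma'_g$ for all group indices and $z'_i$ for all cells.

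Within a group $g$, it sets $y_i=\sigma'_g$ up to and including the first observed cell $i_g$, or throughout if none is observed. On every other cell it sets $y_i=z'_i$.

Obtain $(\sigma,z)$ from $(\sigma',z')$ by exchanging $\sigma'_g$ and $z'_{i_g}$ for every observed group. The signs $\sigma$ of a block are known when it ends, and the adversary uses them to follow the plan. This strategy uses only the past. On every observed cell, $y_i=z_i$.

Fix the learner's random seed $\omega$. From $(\sigma,z)$ we can recover the contexts and groups. Running the learner on the array $z$ then recovers the cells $i_g$, and hence $(\sigma',z')$. The exchange is thus an injection of a finite sign cube into itself, so it preserves the uniform law.

It follows that $\omega,\sigma,z$ are independent, with $\sigma$ and $z$ uniform. Given $\sigma$, the learner behaves as in a null run.

Order each group by time. For $i=(t,a)\in g$,

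$$y_i=\sigma_g\mathbb I\{g\text{ unobserved}\}+\sum_{j\in g,\ j\ge i}z_j\mathbb I\{i_g=j\}+z_i\mathbb I\{i_g<i\}.$$

Outside the groups, $y_i=z_i$. Condition on the signs of earlier blocks. In every term, the sign is independent of the pair formed by its indicator and $a_t$. For the $z$ terms, this holds because a round's decisions precede its feedback. For $\sigma_g$, it holds because $\sigma_g$ affects the learner only in later blocks. Hence $\mathbb Ey_{(t,a_t)}=0$.

The $z$ terms also have mean zero given all of $\sigma$. Thus $\mathbb E[y_i\mid\sigma]=\alpha_g\sigma_g$ on $g$, and it is zero outside the groups. Dropping payments and using conditional Jensen,

$$\mathfrak R\ge\frac12\mathbb E\max_\pi\sum_ty_{(t,\pi(x_t))}\ge\frac12\mathbb E\max_\pi\sum_g\alpha_gn_g(\pi)\sigma_g.$$

Some fixed value of the adversary's coins does at least as well. ∎

### A.3. Proof of Lemma 2.2

We use Khintchine's inequality: $\mathbb E|\sum_jb_j\sigma_j|\ge(\sum_jb_j^2/2)^{1/2}$.

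**Step 1: the term $\rho_0$.** Take $d_0=\min\{T,\lfloor L\rfloor\}$ disjoint intervals of length $\lfloor T/d_0\rfloor$. Let $2^{d_0}$ policies realize all ways to choose one of two actions per interval. Independent fair losses force regret $\gtrsim d_0\sqrt{\lfloor T/d_0\rfloor}\gtrsim\rho_0$. It remains to force regret $\gtrsim\sum_Ie_t$.

**Step 2: the contexts.** Put

$$d=\max\{1,\lfloor L/2\rfloor\},\qquad M=2^d,\qquad Q=\lfloor N/M\rfloor.$$

Then $L/4\le d\le L$ and $M\le2Q$. Write $U_t=\operatorname{top}_k(u_t)$ and ignore rounds with $U_t=0$.

Call a round *concentrated* if its $\min\{M,k\}$ largest weights total at least $U_t/2$, and *diffuse* otherwise. Keep only the type with the larger sum of $e_t$, and call that sum $\Sigma$. Other rounds receive arbitrary contexts.

By Step 1 we may assume $\Sigma\ge112\rho_0$. As $\Sigma\le T$, this implies $\rho_0=\sqrt{TL}\ge d$. Cut the kept rounds into $d$ phases, each with $e$-mass at least $\Sigma/d-1\ge\Sigma/(2d)$.

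In each kept round, sort actions by decreasing weight and form *packs*:

- In a concentrated round, the packs are the first $\min\{M,k\}$ singletons.
- In a diffuse round, they are the first $\lfloor k/M\rfloor$ consecutive sets of $M$ actions.

Give a pack $P$ the value $b_P=|P|\min_{a\in P}u_t(a)$, and let $W_t=\sum_Pb_P$. In both cases $W_t\ge U_t/2$. In the diffuse case, this is because each value dominates the sum of the next $M$ weights.

There are at most $2Q$ packs, so $\sum_P\lfloor3Qb_P/W_t\rfloor\ge Q$. We can therefore assign a pack $P_t(r)$ to every $r\in[Q]$, using each $P$ at most $3Qb_P/W_t$ times.

Let $a_t(r,\cdot):\{0,1\}^d\to P_t(r)$ be constant in the concentrated case and bijective in the diffuse case. Index $QM\le N$ policies by pairs $(r,v)$, and define their recommendations in phase $\phi$:

- In the diffuse case, $(r,v)$ recommends $a_t(r,v)$.
- In the concentrated case, it recommends $a_t(r,v)$ if $v_\phi=1$, and a different action otherwise.

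Remaining policies act arbitrarily. This fixes the contexts.

**Step 3: the groups.** The assignment of packs gives

$$\frac1{QM}\sum_{r,v}U_t\,p_t(a_t(r,v))\le6\sum_au_t(a)p_t(a).$$

Since $e_t^2\le LU_t$, we can fix $r$ such that

$$\frac1M\sum_v\sum_te_t^2\,p_t(a_t(r,v))\le12L\le48d.\tag{7}$$

The *track* $(v,\phi)$ consists of the cells $(t,a_t(r,v))$ in phase $\phi$. Its *energy* is the sum of $e_t^2p_t(a)$ over its cells. By (7), the average energy is at most $48$.

Delete cells with $p_t(a)>1/4$. By Cauchy–Schwarz and (7), the average deleted $e$-mass of a track is at most $\sqrt{48TL}/d\le\Sigma/(16d)$. By Markov's inequality, at least half the tracks have energy at most $192$ and remaining mass at least $\Sigma/(4d)$. Call these tracks good.

List the remaining cells of a good track by decreasing $e_t$. Cut the list into groups, closing a group as soon as its observation probabilities total at least $1/4$. Each total is at most $1/2$, so $\alpha_g\ge1/2$.

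Let $\bar e_g$ be the largest $e_t$ in $g$. For each group after the first, $\bar e_g^2$ is at most four times the preceding group's energy. Hence

$$\sum_g\bar e_g^2\le769,\qquad \sum_g|g|\,\bar e_g\ge\frac\Sigma{4d}.$$

Cauchy–Schwarz and Khintchine's inequality show that $X_{v,\phi}=\sum_g\alpha_g|g|\sigma_g$ satisfies $\mathbb E|X_{v,\phi}|\gtrsim\Sigma/d$. On other tracks, use no groups and set $X_{v,\phi}=0$.

**Step 4: the best policy.** Apply Lemma 2.1 with one block, restricting the maximum to policies with the chosen $r$.

In the concentrated case the tracks do not depend on $v$, so we form their groups once and write $X_\phi$. By symmetry,

$$\mathbb E\max_v\sum_\phi v_\phi X_\phi=\frac12\sum_\phi\mathbb E|X_\phi|\gtrsim\Sigma.$$

In the diffuse case the tracks are disjoint. Write $X_{v,\phi}=s_{v,\phi}|X_{v,\phi}|$, with independent fair signs that are independent of the magnitudes. Let $v^*$ maximize $\sum_\phi s_{v,\phi}$, breaking ties uniformly.

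With probability $1-(1-1/M)^M\ge1-1/e$, some $v$ has all signs positive. Thus $\mathbb E\sum_\phi s_{v^*,\phi}\ge(1-2/e)d\ge d/4$. By symmetry, $\mathbb E[\mathbb I\{v^*=v\}s_{v,\phi}]\ge1/(4M)$ for every $(v,\phi)$. Therefore

$$\mathbb E\max_v\sum_\phi X_{v,\phi}\ge\frac1{4M}\sum_{v,\phi}\mathbb E|X_{v,\phi}|\gtrsim\Sigma.$$

Finally, $\Sigma\ge\frac12\sum_Ie_t$. ∎

### A.4. Proof of Theorem 2.2

The upper bound is Theorem 2.1. For the lower bound, we need only consider learners with worst-case regret at most $\rho$. By (4), Lemma 2.2 applies with $I=[T]$ and $u=u^\rho$. Inequality (3) then gives regret $\gtrsim\rho$. ∎

## B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

If $\kappa<3$, use Theorem 2.2. Otherwise put

$$J=\lfloor\kappa/3\rfloor,\qquad h=\min\{k,\lfloor B/(LJ)\rfloor\}\ge1,\qquad\tau_j=\lfloor T2^{-j}\rfloor.$$

For $0\le j<J$, let $c^j$ charge $TJ/B$ for each of $h$ fixed actions in rounds $t\le\tau_j$. All other prices are zero. We have $\tau_j\ge T2^{-J}$ and

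$$\frac{Th}B\ge\min\Big\{\frac{kT}B,\frac T{2LJ}\Big\}\ge\frac{8^J}{2J}\ge4^J.$$

Thus $\tau_j\sqrt{hL/B}\ge\rho_0$, and (3) gives

$$\rho(c^j,B)\le2\tau_j\sqrt{hL/B}.\tag{8}$$

The intervals $I_j=(\tau_{j+1},\tau_j]$ are disjoint, with $|I_j|\ge\tau_j/2$. On each, use the contexts from Lemma 2.2 for weights $J/B$ on the $h$ chosen actions and zero elsewhere. These weights give $e_t=\sqrt{JhL/B}\le1$. Fix the remaining contexts arbitrarily.

In the null run under $c^0$, some $I_j$ receives at most $B/J$ free observations in expectation. The arrays $c^0$ and $c^j$ agree through round $\tau_j$, so the same holds under $c^j$.

Suppose the learner's worst-case regret under $c^j$ is at most $T$. In the null run it then pays for at most $B/J$ positively priced observations in expectation. Lemma 2.2 applies on $I_j$ and gives regret $\gtrsim\tau_j\sqrt{JhL/B}$. This bound also holds if the worst-case regret exceeds $T$. Comparison with (8) completes the proof. ∎

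### B.2. Proof of Theorem 3.2

By (3) and $\rho\le T$, we have $\rho\le\Lambda\rho_0$. An epoch with $\theta_j\ge\rho$ never ends early. There are therefore at most $m$ epochs, so the budget is respected. Moreover, $\sum_j\theta_j\le4\rho$.

The definition of $\varepsilon_t$ gives

$$\varepsilon_t(\sqrt m\,\theta,B/m)\le\sqrt m\,\varepsilon_t(\theta,B).$$

We also have $\varepsilon_t(s\theta,0)\le\varepsilon_t(\theta,0)\le s\,\varepsilon_t(\theta,B)$. Indeed, if no action is dear, then $\varepsilon_t(\theta,0)=\varepsilon_t(\theta,B)$. Otherwise $\varepsilon_t(\theta,B)\ge\min\{1,\sqrt{L/B}\}\ge1/s$.

Epoch boundaries depend only on the price array. Theorem 2.1 therefore applies to each epoch, conditionally on the past. Regret is subadditive over epochs, so

$$\mathfrak R\le108\min\{\sqrt m,s\}\,\rho\lesssim\sqrt{1+\kappa}\,\rho.\qquad∎$$

## C. Proofs for Section 4

### C.1. Preliminaries

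Each $V_s$ in (5) is convex and nondecreasing in $G$, and commutes with adding a constant. It is therefore 1-Lipschitz in the supremum norm. Backward induction gives three facts.

- **(W1)** The width does not increase when each noise vector is replaced by a conditional expectation of itself. Nor does it increase when independent centered coordinates are multiplied by history-dependent factors in $[0,1]$.
- **(W2)** If two rules admit couplings with $\mathbb E\|Y-Y'\|_\infty\le\delta$ at every history, their widths differ by at most $n\delta$.
- **(W3)** Multiplying all noise by $\lambda>0$ multiplies the width by $\lambda$.

In this appendix, asymptotic notation may depend on $\Pi$ and $c$, and is uniform over histories. Write $\rho=\rho_\Pi$, $u=\min\{c/\rho,1/B\}$ and $\bar u=\max u$.

Since $\min u\ge\bar u\min c/\max c$, we have $\rho=\Theta(T\sqrt{\bar u})$. From $\bar u\le\max c/\rho$ we get $\rho=O(T^{2/3})$. Together with $B=o(T)$, this yields

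$$\bar u\to0,\qquad T\bar u\to\infty,\qquad\sqrt T=o(\rho),\qquad\rho=o(T).\tag{9}$$

### C.2. Proof of Theorem 4.1: upper bound

**Observations.** Choose a design $m$ of length $T$ with $\mathcal W(\nu_m)\le\rho+1$. Observe actions independently with probabilities

$$p_t(a)=\min\{1,m_t(a)/4+p_0\},\qquad p_0=\frac1{4KT\bar u}\to0.$$

Then $\sum_{t,a}u(x_t,a)p_t(a)\le1/2$ on every sequence. Use the budget when $Bc(x_t,a)>\rho$, and pay otherwise. The expected payment is at most $\rho/2$.

If the budget is ever used, then $\bar u=1/B$. The conditional probabilities of free observations total at most $B/2$. Chebyshev's inequality for the associated martingale bounds the probability of exceeding $B$ by $2/B$.

Stop observing if the budget would be exceeded. This adds at most $4T\bar u=o(\rho)$ to the regret, so we may analyze the run without this stopping rule.

**Potential.** Let $\nu$ have independent centered Gaussian coordinates with variances

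$$v_t(a)=\frac{1-p_t(a)}{4p_t(a)}\le\min\{1/m_t(a),1/p_0\}.$$

By (W1), $\mathcal W(\nu)\le\rho+1$. With $V_t$ defined by this rule, put $f_t(G)=\mathbb EV_t(x_{1:t},G+\delta Z)$, where $Z$ is standard Gaussian on $\mathbb R^\Pi$. Then

$$f_0(0)\le\rho+1+O(\delta),\qquad f_T(G)\ge\max_\pi G_\pi,\qquad\mathbb E_{Y\sim\nu(x_{1:t})}f_t(G+Y[x_t])\le f_{t-1}(G).$$

Each $f_t$ is convex, and its gradient is a probability vector. Since $V_t$ is 1-Lipschitz, differentiating the Gaussian density bounds the second and third derivatives of $f_t$ by $O(\delta^{-1})$ and $O(\delta^{-2})$.

Suppose $D\in\mathbb R^{\mathcal A}$ has independent coordinates, with means in $[-1,1]$, variances at most $v_t(a)$ and third absolute moments $O(p_0^{-2})$. Expand $f_t(G+D[x_t])$ and $f_t(G+Y[x_t])$ to second order at $G$. By convexity, the covariance term for $D$ is at most that for $Y$. Thus

$$\mathbb Ef_t(G+D[x_t])\le f_{t-1}(G)+\langle\nabla f_t(G),(\mathbb ED)[x_t]\rangle+O\big(\delta^{-1}+(\delta p_0)^{-2}\big).\tag{10}$$

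**Actions.** Put $y_t=\frac12-\ell_t$ and $\hat y_t(a)=\mathbb I\{a\in O_t\}y_t(a)/p_t(a)$. Let $G_t=\sum_{s\le t}y_s[x_s]$ and $\hat G_t=\sum_{s\le t}\hat y_s[x_s]$. The learner follows a policy drawn from $\nabla f_t(\hat G_{t-1})$.

Conditionally on the past, apply (10) twice: with $(G,D)=(\hat G_{t-1},\hat y_t)$, and with $(G,D)=(G_{t-1}-\hat G_{t-1},y_t-\hat y_t)$. Telescope both inequalities and use $\max G_T\le\max\hat G_T+\max(G_T-\hat G_T)$. This gives

$$\mathbb E\Big[\max G_T-\sum_ty_t(a_t)\Big]\le2\rho+O\Big(1+\delta+\frac T\delta+\frac T{(\delta p_0)^2}\Big).$$

Take $\delta=\zeta\rho$ for a small fixed $\zeta>0$. Since $1/p_0=O(\rho^2/T)$, the last two terms are $o(\rho)$ by (9). Including payments, $\mathfrak R\le(2.5+O(\zeta)+o(1))\rho\le3\rho$ for large $T$. ∎

### C.3. Proof of Theorem 4.1: lower bound

**A bounded number of blocks.** Round the entries of $u/\bar u$ down to powers of two, obtaining $u'$. Only finitely many $u'$ arise as $T$ varies. For each, fix $n$ with $w_n(u')\ge w(u')/\sqrt2$. Monotonicity and homogeneity give $w_n(u)\ge w(u)/2$, with $n=O(1)$.

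Use $n$ blocks of length $b=\lfloor T/n\rfloor$, holding the context constant within each. Leftover rounds get a fixed context and no nonempty groups.

**A design from the learner.** Consider a learner with worst-case regret at most $\rho$. Let $\mu_s(a)$ be its expected number of observations of $a$ in block $s$, in the null run with block contexts $x_{1:s}$. Define

$$M_s(a)=\Big\lceil2\mu_s(a)+\frac1{nK\bar u}\Big\rceil.$$

By (4) and (9), for large $T$ every context sequence satisfies $\sum_{s,a}u(x_s,a)M_s(a)\le5+nK\bar u\le6$. Thus $M/6$ is a design, and (W3) gives

$$\mathcal W(\nu_M)\ge\frac{n\,w(u)}{2\sqrt6}.\tag{11}$$

Also $M_s(a)=\Theta(1/\bar u)$, so $M_s(a)\to\infty$ and $M_s(a)=o(b)$.

**The plan.** From the cells of action $a$ in block $s$, form $M_s(a)$ disjoint groups of size $\lfloor b/M_s(a)\rfloor$. For these groups, $\sum_g(1-\alpha_g)\le\mu_s(a)$. Their average $\alpha_g$ is therefore at least $1/2$.

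Let $\nu$ be the noise rule with independent coordinates

$$Y_s(a)=\lfloor b/M_s(a)\rfloor\sum_g\alpha_g\sigma_g.$$

Choose each block's context to attain the maximum in (5) for this rule. This is a plan, so Lemma 2.1 gives $\mathfrak R\ge\mathcal W(\nu)/2$.

Let $S_s(a)=\sum_g\sigma_g$ over the same groups. Exchangeability gives $\mathbb E[\sigma_g\mid S_s(a)]=S_s(a)/M_s(a)$. By (W1), the width does not increase if we replace $Y_s(a)$ with $b'S_s(a)/(2M_s(a))$. Here $b'=b-\max M=(1-o(1))T/n$, the maximum being over all histories and actions.

By the central limit theorem and bounded second moments, $S_s(a)/\sqrt{M_s(a)}$ can be coupled to a standard Gaussian with $L^1$ error $o(1)$. Facts (W2) and (W3), together with (11), now give

$$\mathfrak R\ge\frac{b'}4\Big(\mathcal W(\nu_M)-o(\sqrt{\bar u})\Big)\ge(1-o(1))\frac\rho{8\sqrt6}.$$

Since $8\sqrt6<20$, the result follows. ∎
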